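# Optimal Prophet Inequalities with Missing Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

One sample per distribution gives the same prophet inequality as full knowledge of the distributions (Rubinstein, Wang, and Weinberg). If each sample is available only with probability $p$, the optimal ratio is $\frac{p}{1+p}$ (Gravin, Li, and Tang). We determine the optimal ratio for an arbitrary random amount of data. Each distribution independently comes with $N$ samples, where $N$ has any law on $\{0,1,2,\dots,\infty\}$ and $N=\infty$ means that the distribution is known. Only $p=\Pr[N\ge 1]$ and $q=\Pr[N=\infty]$ matter. The optimal ratio is $\frac{p}{1+p-q+pq}$ against the prophet, and $\frac{p}{1+p-q}$ against the best online algorithm that knows every distribution. In particular, knowing a random $p$-fraction of the distributions gives the ratio $\frac{p}{1+p^2}$, which posted prices attain, while no finite number of samples from the same distributions beats $\frac{p}{1+p}$.

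## 1 Introduction

In the single-choice prophet inequality, independent nonnegative values $X_i\sim\mathcal D_i$ are revealed one box at a time. An algorithm may accept one box, and must do so when it arrives. With known distributions it can earn half of the prophet's value $\mathbb E[\max_i X_i]$, and this is tight [18]. A fixed threshold suffices [21], which makes the result a basic tool for posted pricing [15].

A seller rarely knows every distribution, and Azar, Kleinberg, and Weinberg [4] therefore replaced distributions by samples. The work that followed found that samples are as good as distributions. One sample per box gives the ratio $1/2$ for a single choice [20], for matroids [1], and for XOS combinatorial auctions [8, 16]. In the i.i.d., random-order, and free-order models, a constant number of samples per box comes arbitrarily close to the full-information ratio [9, 20].

These results assume some data about every box. Gravin, Li, and Tang [14] dropped that assumption. In their model each box has one sample with probability $p$ and no data otherwise, and the optimal ratio is $\frac{p}{1+p}$. That model combines two handicaps: some boxes are new, and very little is known about the others. A market, however, may contain both first-time buyers and buyers with long histories. How much of the loss is caused by the new boxes? Can better knowledge of the other boxes make up for it?

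### 1.1 Our Contributions

**Model and Result.** Each box independently comes with a random number $N\in\{0,1,\dots,\infty\}$ of samples, and $N=\infty$ reveals its distribution. Put $p=\Pr[N\ge1]$ and $q=\Pr[N=\infty]$. For every law of $N$ we find the exact competitive ratio against two benchmarks: the prophet, and the optimal online algorithm that knows all distributions. The second ratio isolates the cost of the missing data.

| Available data | Against the prophet | Against the online optimum |
|---|---|---|
| Some data on every box ($p=1$) | $1/2$ [18, 20] | $1/(2-q)$ |
| Finitely many samples or nothing ($q=0$) | $p/(1+p)$ ([14] for one sample) | $p/(1+p)$ |
| The distribution or nothing ($q=p$) | $p/(1+p^2)$ | $p$ |
| General | $p/(1+p-q+pq)$ | $p/(1+p-q)$ |

To our knowledge, the best previous guarantee against the prophet was $\frac p{1+p}$, obtained by keeping one sample per box and applying [14]. We improve on it whenever $q>0$ and $p<1$. The formulas have two further consequences.

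- *Samples stop being a substitute for distributions as soon as $p<1$.* A second sample does not improve the ratio, nor does any finite number of samples, even one that grows with the number of boxes. Exact distributions do improve it. At $p=1/2$ the two ratios are $1/3$ and $2/5$.
- *The classical prophet inequality is stable to second order.* Withholding a random $\varepsilon$-fraction of the distributions lowers the ratio by only about $\varepsilon^2/4$. With samples, the corresponding loss is about $\varepsilon/4$.

Our general algorithm uses the arrival order. For $q=p$ we also attain $\frac p{1+p^2}$ by posted prices, without knowing the order.

**Techniques.** Consider $q=p$. Keeping only samples of the known distributions gives at most $\frac p{1+p}$. So does running the optimal policy on the known boxes alone. To see this, take a sure value $1$ followed by many rare, huge values of total mean $1/p$. That policy earns about $1$, while the prophet earns about $1+1/p$. An optimal algorithm must therefore use exact distributions and also accept boxes it knows nothing about.

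We introduce a fictitious *planner*. It runs a dynamic program in which some samples are treated as if they could be accepted. When the planner wants such a sample, our algorithm switches to a second mode, in which it accepts real values from boxes of any kind. The probability entering that mode exactly replaces the probability leaving it through acceptances. The real rewards then match the samples that the planner could not collect. This reduces both benchmarks to offline inequalities for the planner's value.

The exchangeability of a sample and a value underlies [20, 14]. Exchanging them to preserve the law of a stored state is an idea of Abdi et al. [1]. The new difficulty is that our state depends on distributions, so an exchange may have to treat a box as known when it is not. We summarize the past by one number, whose update needs no distribution in exactly those cases.

### 1.2 Further Related Works

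Correa et al. [7] studied i.i.d. values with a linear or sublinear number of samples. Kaplan, Naori, and Raz [17] and Correa et al. [6] studied secretary problems in which a random part of the input is shown in advance and cannot be selected. Increasing sequences of unknown length are hard instances in these secretary models and in [14]. Our lower bound combines such a sequence with the classical rare huge value.

Other forms of limited information include inaccurate priors [10], several samples per box [11], and the expected maximum alone [13]. Banerjee, Jiang, and Munagala [5] subsample the boxes themselves, so that discarded boxes are unavailable to the prophet as well. The online optimum is studied as a benchmark in [19, 3], among other works.

## 2 Preliminaries

**The model.** Boxes $1,\dots,n$ arrive in this order. Their values $X_i\sim\mathcal D_i$ are independent and nonnegative, with finite means. The counts $N_1,\dots,N_n$ are i.i.d. and independent of the values. Box $i$ is

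- *new* if $N_i=0$, which has probability $1-p$;
- *sampled* if $1\le N_i<\infty$, which has probability $p-q$;
- *known* if $N_i=\infty$, which has probability $q$.

Here $0\le q\le p\le1$ and $p>0$ are fixed. The law of the counts may otherwise depend on $n$, but not on the distributions. Before the first arrival, the algorithm receives $n,p,q$, all counts, $N_i$ independent samples of each sampled box, and the distribution of each known box. Let $\mathsf{Prophet}=\mathbb E[\max_iX_i]$, and let $\mathsf{Online}$ be the optimal expected reward of an online algorithm that knows all distributions.

**Theorem 2.1.** *For every law of the counts, the optimal competitive ratio is*
$$\frac{p}{1+p-q+pq}\ \text{ against }\mathsf{Prophet},\qquad \frac{p}{1+p-q}\ \text{ against }\mathsf{Online}.$$
*Both are attained using only one sample of each sampled box.*

We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$, and
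$$u_i(x)=\mathbb E[(X_i-x)^+],\qquad \varphi_i(x)=x+u_i(x)=\mathbb E[\max(X_i,x)].$$
Both functions are convex and continuous. The function $u_i$ is nonincreasing, while $\varphi_i$ is nondecreasing and satisfies $\varphi_i(x)\ge x$.

**The plan.** Every box has an independent draw $S_i\sim\mathcal D_i$. For a sampled box it is the first sample. For a known box the algorithm generates it. For a new box it is hidden and appears only in the analysis.

Fix a parameter $t\in[0,p]$. We *mark* every sampled box, and each known box independently with probability $t$. The *role* $r_i$ records whether box $i$ is known and whether it is marked. The roles are i.i.d., and all the variables $r_i,S_i,X_i$ are mutually independent. Put
$$\beta=\Pr[\text{a box is marked}]=p-q+qt,\qquad a=\frac1{1+\beta},\qquad b=a\beta=1-a.$$
Define the *plan values* by $U_n=0$ and
$$U_{i-1}=\begin{cases}U_i&\text{if $i$ is new},\\ \max(S_i,U_i)&\text{if $i$ is sampled},\\ \varphi_i(U_i)&\text{if $i$ is known and unmarked},\\ \max(S_i,\varphi_i(U_i))&\text{if $i$ is known and marked}.\end{cases}\tag{1}$$
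They can be computed before any box arrives, and $U_i$ depends only on the boxes after $i$.

**The bar.** The algorithm summarizes the past by a number $m\ge0$, called the *bar*. Informally, it is the least value the future must offer to justify having waited so far. Let
$$\psi_i(m)=\min\{y\ge0:\varphi_i(y)\ge m\},$$
so that $\psi_i(m)\le m$. For a role $r$, a sample $s$ and a value $x$, define
$$h=\begin{cases}s&\text{if $r$ is marked and }s\ge m,\\ \psi_i(m)&\text{otherwise, if $r$ is known},\\ m&\text{otherwise},\end{cases}\qquad g_i(m;r,s,x)=\begin{cases}\max(h,x)&\text{if $r$ is known},\\ h&\text{otherwise}.\end{cases}$$
At box $i$ with bar $m$, call a number $z$ *high* if $z\ge m$ and $z>U_i$.

**Definition 2.1 (Plan-or-Take algorithm).** *Start with $m=0$, in planning mode with probability $a$ and in taking mode with probability $b$. At box $i$, apply the first applicable rule of the current mode.*

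*Planning mode:*

- **(P1)** *If $i$ is marked and $S_i$ is high, then **switch**: reject the box, draw an independent role $r'$ from the law of $r_i$, set $m\leftarrow g_i(m;r',X_i,S_i)$, and enter taking mode.*
- **(P2)** *If $i$ is known and $X_i>U_i$, accept.*
- **(P3)** *Reject, and set $m\leftarrow g_i(m;r_i,S_i,X_i)$.*

*Taking mode:*

- **(T1)** *If $X_i$ is high, accept.*
- **(T2)** *Reject, and set $m\leftarrow g_i(m;r_i,S_i,X_i)$.*

In (P1) the sample and the value change places, and $r'$ may be a known role although the box is only sampled. The update can still be computed. Its last argument is $S_i\ge m\ge\psi_i(m)$, so the result does not depend on $\psi_i(m)$.

**Roadmap.** Section 3 analyzes this algorithm and obtains the ratio against $\mathsf{Online}$. Section 4 adds one rule and obtains the ratio against $\mathsf{Prophet}$. Section 5 gives posted prices for $q=p$. Section 6 proves that both ratios are optimal.

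## 3 Competing with the Online Optimum

The *planner* is the run that starts in planning mode, followed until it accepts or switches. It *passes* a box when it applies (P3). Define
$$M_0=0,\qquad M_i=g_i(M_{i-1};r_i,S_i,X_i),$$
and let $\nu_i$ be the law of $M_i$. Note that $M_i$ depends only on boxes $1,\dots,i$.

**Lemma 3.1.** *The planner passes boxes $1,\dots,i$ if and only if $M_i\le U_i$. In that case its bar is $M_i$.*

*Proof.* The claim about the bar is immediate. For the equivalence we use induction, with $i=0$ trivial. Put $m=M_{i-1}$, and let $h$ be as in the definition of $M_i$. We first show that
$$\big(m\le U_{i-1}\text{ and the condition of (P1) fails}\big)\iff h\le U_i.\tag{2}$$

Suppose that $i$ is marked and $S_i\ge m$. Then $m\le U_{i-1}$ holds by (1), and the condition of (P1) fails exactly when $h=S_i\le U_i$.

In every other case the condition of (P1) fails, and $S_i$ does not affect whether $m\le U_{i-1}$. That inequality reads $m\le\varphi_i(U_i)$ for a known box and $m\le U_i$ for any other box. Both are equivalent to $h\le U_i$. This proves (2).

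To pass a known box the planner also needs $X_i\le U_i$. Together with (2), this is the condition $M_i\le U_i$. □

The next lemma is the main invariant. Let $\mathcal G_i$ denote the triples $(r_j,S_j,X_j)$ with $j>i$. A run that has accepted a box is in neither mode.

**Lemma 3.2.** *For $i=0,\dots,n$, after box $i$,*
$$\Pr[\text{planning mode, bar}\in dm\mid\mathcal G_i]=a\,\mathbf 1\{m\le U_i\}\,\nu_i(dm),\tag{3}$$
$$\Pr[\text{taking mode, bar}\in dm\mid\mathcal G_i]=b\,\nu_i(dm).\tag{4}$$

*Proof.* Equation (3) follows from Lemma 3.1, since $M_i$ is independent of $\mathcal G_i$ and $U_i$ is determined by it.

We prove (4) by induction. It holds for $i=0$. Fix $\mathcal G_i$, a bounded measurable function $F$, and the bar $m$ before box $i$. This fixes the set of high numbers. We compute the contributions to $\mathbb E[F(\text{bar});\text{taking mode after box }i]$ per unit of $\nu_{i-1}(dm)$.

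By (4) for $i-1$, the mass in taking mode is $b$ whatever the triple of box $i$. Rule (T2) therefore contributes
$$b\,\mathbb E\big[F(g_i(m;r_i,S_i,X_i));\ X_i\text{ not high}\big].$$
If $i$ is marked and $S_i$ is high, then $m\le U_{i-1}$, so by (3) the mass in planning mode is $a$. Rule (P1) contributes
$$a\beta\,\mathbb E\big[F(g_i(m;r',X_i,S_i));\ S_i\text{ high}\big]=b\,\mathbb E\big[F(g_i(m;r_i,S_i,X_i));\ X_i\text{ high}\big],$$
because $(r',X_i,S_i)$ and $(r_i,S_i,X_i)$ have the same law. The two contributions sum to $b\,\mathbb E[F(g_i(m;r_i,S_i,X_i))]$. Integrating over $m$ gives $b\,\mathbb E[F(M_i)]$. □

Define the *shortfall* $\Delta$ to be $U_{i-1}-S_i$ if the planner switches at box $i$, and $0$ if it never switches.

**Lemma 3.3.** *Plan-or-Take has expected reward $a\,(\mathbb E[U_0]-\mathbb E[\Delta])$.*

*Proof.* Let $Y=X_i$ if the planner accepts box $i$, let $Y=S_i$ if it switches at box $i$, and let $Y=0$ if it passes every box.

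The expected reward collected in planning mode is $a\,\mathbb E[Y;\text{the planner accepts}]$. For taking mode, fix $\mathcal G_i$ and $m$ as before. The reward at box $i$ is
$$b\,\mathbb E[X_i;\ X_i\text{ high}]=a\,\mathbb E[S_i;\ i\text{ marked},\ S_i\text{ high}].$$
Given $M_{i-1}=m$, the event on the right implies $M_{i-1}\le U_{i-1}$. By Lemma 3.1 it is thus exactly the event that the planner switches at $i$. Integrating and summing over $i$ shows that the total reward is $a\,\mathbb E[Y]$.

It remains to prove $\mathbb E[Y+\Delta]=\mathbb E[U_0]$. Let $Z_i=U_i$ if the planner passes boxes $1,\dots,i$, and $Z_i=Y+\Delta$ otherwise. Then $Z_0=U_0$ and $Z_n=Y+\Delta$. Condition on all roles, samples and values except $X_i$. If the planner does not reach box $i$, or switches there, then $Z_i=Z_{i-1}$.

Suppose that it reaches box $i$ and does not switch. If $i$ is marked, then either $S_i\le U_i$ or $S_i<M_{i-1}\le U_{i-1}$, so $S_i$ can be dropped from (1). For a known box, $Z_i=\max(X_i,U_i)$ therefore has conditional mean $\varphi_i(U_i)=U_{i-1}$. For any other box, $Z_i=U_i=U_{i-1}$. Hence $\mathbb E[Z_i]=\mathbb E[Z_{i-1}]$ for every $i$. □

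**Theorem 3.1.** *With $t=0$, Plan-or-Take earns at least $\frac p{1+p-q}\,\mathsf{Online}$.*

*Proof.* With $t=0$ the planner switches only at a sampled box with $S_i>U_i$, so $\Delta=0$. Since $a=1/(1+p-q)$, it suffices to prove $\mathbb E[U_0]\ge p\cdot\mathsf{Online}$.

We have $\mathsf{Online}=V_0$, where $V_n=0$ and $V_{i-1}=\varphi_i(V_i)$. By (1) and independence,
$$\mathbb E[U_{i-1}]=\mathbb E[U_i+p\,u_i(U_i)].$$
The map $x\mapsto x+p\,u_i(x)=(1-p)x+p\,\varphi_i(x)$ is convex and nondecreasing. So if $\mathbb E[U_i]\ge pV_i$, Jensen's inequality gives
$$\mathbb E[U_{i-1}]\ge pV_i+p\,u_i(pV_i)\ge pV_i+p\,u_i(V_i)=pV_{i-1}.$$
Backward induction completes the proof. □

## 4 Competing with the Prophet

Against the prophet we use $t=p$, and the shortfall now matters. For example, let $q=p<1$ and $X_1=1$, and let $X_2$ equal $1/\varepsilon$ with probability $\varepsilon$ and $\varepsilon$ otherwise. Suppose box 1 is new and box 2 is marked. The planner then usually switches at the sample $S_2=\varepsilon$, discarding a box of mean about $1$. As $\varepsilon\to0$, the algorithm earns $a(2p-p^2(1-p))$, whereas the target is $2ap$.

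We repair this by favoring the larger of two high draws.

**Definition 4.1 (Comparison rule).** *Suppose that box $i$ is known, $\varphi_i(U_i)\ge m$, and both $S_i$ and $X_i$ are high. In either mode, replace the usual rules as follows. Switch with probability*
$$0\ \text{ if }X_i>S_i,\qquad at\ \text{ if }X_i=S_i,\qquad 2at\ \text{ if }X_i<S_i,$$
*and otherwise accept. The switch is performed as in (P1), with $S_i$ and $X_i$ placed in uniformly random order in the update.*

These are valid probabilities, since $1+\beta-2t=(1-t)(1-q)+(p-t)\ge0$ gives $2at\le1$.

**Lemma 4.1.** *With the comparison rule, Plan-or-Take earns at least $a\,\mathbb E[U_0]$.*

*Proof.* We show by induction that (3) and (4) still hold, and compute the change in reward at each box. The planner and $\Delta$ continue to refer to the original rules.

Fix $\mathcal G_i$ and a bar $m\le\varphi_i(U_i)$. Condition on box $i$ being known with both draws high. Then $m\le U_{i-1}$ whether or not the box is marked. By (3) and (4) for $i-1$, the two modes together have mass $a+b=1$ per unit of $\nu_{i-1}(dm)$.

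Under the original rules, mass $at$ switches, namely the planning mass on which the box is marked. All other mass accepts. The two orders of the pair $\{S_i,X_i\}$ are equally likely. Averaged over them, the original rules and the comparison rule both switch mass $at$, both use a uniformly random order in the update, and both accept otherwise. Thus (3) and (4) hold for $i$.

For a given order, the accepted mass changes by $at\cdot\operatorname{sgn}(X_i-S_i)$. Any number above a high number is high, so exchangeability gives
$$\mathbb E[X_i\operatorname{sgn}(X_i-S_i);\text{ both high}]=\mathbb E[(X_i-S_i)^+;\ S_i\text{ high}]=\mathbb E[u_i(S_i);\ S_i\text{ high}].$$
A box is known with probability $q$, and known and marked with probability $qt$. Integrating over $m$ and $\mathcal G_i$, the reward at box $i$ therefore increases by
$$a\,\mathbb E\big[u_i(S_i);\ \text{the planner switches at }i,\ i\text{ is known},\ \varphi_i(U_i)\ge M_{i-1}\big].\tag{5}$$

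Now suppose that the planner switches at $i$ with $\Delta>0$. Then $i$ is known and $\varphi_i(U_i)>S_i\ge M_{i-1}$, so the event in (5) occurs. Since $S_i>U_i$,
$$\Delta=\varphi_i(U_i)-S_i\le\varphi_i(S_i)-S_i=u_i(S_i).$$
The gains (5) thus sum to at least $a\,\mathbb E[\Delta]$, and Lemma 3.3 finishes the proof. □

It remains to prove an offline inequality.

**Lemma 4.2.** *If $t=p$, then $\mathbb E[U_0]\ge p\cdot\mathsf{Prophet}$.*

*Proof.* For a set $T$ of boxes, let $V(T)$ be the optimal online reward from $T$ alone, given its distributions. Let $K$ be the set of known boxes, and put $\theta_i=V(K\cap\{i+1,\dots,n\})$. By (1) and monotonicity,
$$U_0\ge V(K),\qquad U_0\ge S_i\ \text{ for every marked }i.$$

Let $k$ be the smallest index maximizing $S_i$ over all $n$ boxes, including the new ones. Then $\mathbb E[S_k]=\mathsf{Prophet}$, and the roles are independent of $S=(S_1,\dots,S_n)$ and hence of $k$. Box $k$ is marked with probability $\beta$, new with probability $1-p$, and known and unmarked with probability $q(1-p)$. Conditioning on $S$ and on the other roles, we get
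$$\mathbb E[U_0]\ge\beta\,\mathbb E[S_k]+(1-p)\,\mathbb E\big[V(K\setminus\{k\})+q\,V(K\cup\{k\})\big].\tag{6}$$

The value of a dynamic program is the sum of its increments, and the increment at box $i$ is $u_i$ evaluated at the continuation value. Deleting $k$ can only lower continuation values. Hence
$$V(K\setminus\{k\})\ge\sum_{i\in K\setminus\{k\}}u_i(\theta_i).$$
Skipping all boxes before $k$ gives
$$V(K\cup\{k\})\ge\theta_k+u_k(\theta_k).$$
The event $i\in K$ has probability $q$ and is independent of $(\theta_i,S)$. The last expectation in (6) is therefore at least
$$q\,\mathbb E\Big[\theta_k+\sum_{i=1}^nu_i(\theta_i)\Big]=q\,\mathbb E\Big[\theta_k+\sum_{i=1}^n(S_i-\theta_i)^+\Big]\ge q\,\mathbb E[S_k].$$
Finally, $\beta+q(1-p)=p$ when $t=p$. □

With $t=p$ we have $a=1/(1+p-q+pq)$, so the two lemmas give the main guarantee.

**Theorem 4.1.** *With $t=p$ and the comparison rule, Plan-or-Take earns at least $\frac p{1+p-q+pq}\,\mathsf{Prophet}$.*

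## 5 Posted Prices in an Unknown Order

In this section $q=p$. The arrival order is fixed independently of all randomness but is hidden, and each box shows its label on arrival. We number the boxes by arrival only for the analysis. Ties between draws from different boxes are broken by label.

**Theorem 5.1.** *If $q=p$, randomized posted prices attain the ratio $c=\frac p{1+p^2}$ against the prophet without knowing the order.*

*Proof.* Let $W(T)$ be the optimal online reward from the boxes in $T$ when they come in their worst order. Thus $W(\emptyset)=0$ and $W(T)=\min_{i\in T}\varphi_i(W(T\setminus\{i\}))$. The function $W$ is monotone. Summing the increments along a worst order gives
$$\sum_{i\in T}u_i(W(T))\le\sum_{i\in T}u_i(W(T\setminus\{i\}))\le W(T).\tag{7}$$

Let $K_i$ be the set of known boxes still to come after box $i$, and put $w_i=W(K_i)$ and $w=W(K)$. The *safe policy* offers each known box $i$ the price $w_i$ and rejects new boxes. By induction it earns at least $w$ in every order.

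*The prices.* For $i\in K$, consider the event that $X_i$ exceeds $w$ and is the largest value in $K$. Given $K$, let $x_i$ be its probability, and let $e_i$ be the expectation of $X_i$ times its indicator. Write $x(T)=\sum_{i\in T}x_i$, so that $x(K)\le1$.

With probability $1-c(1+x(K))$, which is nonnegative because $c\le1/2$, run the safe policy. Otherwise become *active*, draw a sample $S_j$ of each known box, and post the following prices.

- For a known box $i$, make an offer with probability $1/(1+x_i+x(K_i))$. The price is the maximum of $w$ and fresh draws from the other known boxes. This is the attenuation used in [2, 12].
- For a new box $i$, the price is $\max(w_i,\max_{j\in K}S_j)$.

A box is accepted if its value beats its price. An empty maximum imposes no constraint.

*Known boxes.* Fix $K$, and first ignore the new boxes. By induction, the probability of being active with no acceptance through box $i$ is $c(1+x(K_i))$, and each known box $i$ contributes $ce_i$. The total reward is at least
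$$\big(1-c(1+x(K))\big)w+c\sum_{i\in K}e_i=(1-2c)\,w+c\,\mathbb E\big[\max(w,\max_{j\in K}S_j)\mid K\big].\tag{8}$$

*New boxes.* Let $\tau$ be the first new box whose value beats its price, if there is one. Given $K$, the pair $(\tau,X_\tau)$ is independent of the process just analyzed. When $\tau=i$, allowing new boxes replaces the reward $c\sum_{j\in K_i}e_j$ by $c(1+x(K_i))X_i$. We have $e_j\le w_ix_j+u_j(w_i)$, so (7) gives $\sum_{j\in K_i}e_j\le(1+x(K_i))w_i$. The gain is therefore at least $c(X_i-w_i)\ge0$.

Let $Y_i=S_i$ for known boxes and $Y_i=X_i$ for new boxes. The vector $Y$ has law $\prod_i\mathcal D_i$ and is independent of $K$. Let $k$ index its largest entry, and put
$$R=\mathbb E[(Y_k-w)^+;\ k\notin K].$$
Suppose $k$ is new and $Y_k>w_k$. Then $\tau=k$ if $k=1$, or if the largest of $Y_1,\dots,Y_{k-1}$ belongs to a known box. Given $Y$ and $K\cap\{k,\dots,n\}$, this has probability at least $p$. Since $w_k\le w$, the expected gain from new boxes is at least $cpR$.

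*Combining the two parts.* By independence and (7),
$$R\le\mathbb E\sum_{i\notin K}u_i(W(K))=\frac{1-p}p\,\mathbb E\sum_{i\in K}u_i(W(K\setminus\{i\}))\le\frac{1-p}p\,\mathbb E[w].$$
As $1-2c=c(1-p)^2/p$, we get $(1-2c)\,\mathbb E[w]\ge c(1-p)R$. Adding the gain $cpR$ to the expectation of (8), the reward is at least
$$c\Big(\mathbb E\big[\max(w,\max_{j\in K}Y_j)\big]+R\Big)\ge c\,\mathbb E[Y_k]=c\cdot\mathsf{Prophet}.\qquad\square$$

We do not claim that these prices are efficiently computable.

## 6 Matching Lower Bounds

An increasing sequence of unknown length forces a $c$-competitive algorithm to stop with probability about $c/p$ or more. A rare huge value at the end penalizes that stopping, and finitely many samples do not reveal it.

**Example 6.1.** *Fix $\varepsilon\in(0,1)$, $L=\lceil1/\varepsilon\rceil$ and $B=\lceil1/\varepsilon^2\rceil$. There are $L+1$ consecutive blocks of $B$ boxes each. Choose a position $J_j$ uniformly and independently in each block $j$.*

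- *In instance $I_\ell$, for $0\le\ell\le L$, box $J_j$ has the sure value $\varepsilon^{-j}$ for each $j\le\ell$. All other boxes have value $0$.*
- *Instance $I_\ell^w$ differs from $I_\ell$ only at box $J_{L+1}$, which has value $w/\xi$ with probability $\xi$ and value $0$ otherwise.*

*Here $\xi\in(0,\varepsilon]$ is chosen so that $\mathbb E[1-(1-\xi)^N;\ N<\infty]\le\varepsilon$. This is possible by dominated convergence, since the number of boxes is already fixed.*

**Theorem 6.1.** *No algorithm beats either ratio in Theorem 2.1. This holds even if each $\mathcal D_i$ is disclosed when box $i$ arrives.*

*Proof.* Let the algorithm be $c$-competitive against one of the two benchmarks. Couple its runs on all instances by using the same counts, positions and internal randomness.

The random positions stop the algorithm from learning much from the zero boxes. To make this precise, let $G$ be a set of counts, let $\pi=\Pr[N\in G]$, and let $\hat\pi$ be the fraction of boxes in block $j$ whose count lies in $G$. If an event $A$ is determined by the run on $I_\ell$ with $\ell<j$, then $J_j$ is independent of $A$ and the counts. Hence
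$$\big|\Pr[A,\ N_{J_j}\in G]-\pi\Pr[A]\big|=\big|\mathbb E[\hat\pi-\pi;\ A]\big|\le\sqrt{\operatorname{Var}\hat\pi}\le\varepsilon.\tag{9}$$

*The increasing sequence.* On $I_\ell$, let $s_\ell$ be the probability of stopping within the first $\ell$ blocks, and let $y_\ell$ be the probability of accepting $J_\ell$. If $J_\ell$ is new, the runs on $I_\ell$ and $I_{\ell-1}$ agree through block $\ell-1$. So (9) gives
$$s_\ell\ge(1-p)s_{\ell-1}-\varepsilon+y_\ell.$$
Since $s_0=0$ and $s_L\le1$, some $\ell\ge1$ has $s_\ell-s_{\ell-1}\le\varepsilon$. Fix it, and write $s=s_\ell$, $y=y_\ell$ and $v=\varepsilon^{-\ell}$. Both benchmarks equal $v$ on $I_\ell$, and the algorithm earns at most $(y+\varepsilon)v$. Therefore
$$c-\varepsilon\le y\le ps+2\varepsilon.\tag{10}$$

*The rare value.* Consider $I_\ell^w$ with $w\ge v$. Conditional on the positions and the initial data, the expected reward is at most $w$. Indeed, all other values are at most $w$, and the value of $J_{L+1}$ has mean $w$ and is independent of earlier decisions. We use this bound when $J_{L+1}$ is known, which has probability $q$, and when it is sampled and shows a nonzero sample, which has probability at most $\varepsilon$.

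In the remaining case the run agrees with the run on $I_\ell$ through block $L$. It earns $v$ if it accepts $J_\ell$, at most $\varepsilon v$ if it stops elsewhere in the first $\ell$ blocks, and at most $w$ in expectation otherwise. Apply (9) twice, with $j=L+1$ and $G$ the set of finite counts. The expected reward on $I_\ell^w$ is then at most
$$qw+(1-q)\big(yv+(1-s)w\big)+4\varepsilon w.\tag{11}$$

*Against the prophet,* take $w=v$, so that $\mathsf{Prophet}=(2-\xi)v$. By (10), $s-y\ge\frac{1-p}p\,c-O(\varepsilon/p)$. Hence (11) gives
$$2c\le1-(1-q)\frac{1-p}p\,c+O(\varepsilon/p).$$
Letting $\varepsilon\to0$ yields $c\le\frac p{2p+(1-p)(1-q)}=\frac p{1+p-q+pq}$.

*Against the online optimum,* take $w=v/\varepsilon$, so that $\mathsf{Online}=w$. By (10), $s\ge c/p-O(\varepsilon/p)$. Hence (11) gives
$$c\le1-(1-q)\frac cp+O(\varepsilon/p).$$
Letting $\varepsilon\to0$ yields $c\le\frac p{1+p-q}$. □

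Theorems 3.1, 4.1 and 6.1 together prove Theorem 2.1.
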